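# Ranking Recall Determines How Many Heads Noise-Tolerant Attentive Graph Neural Networks Need for Neighbor Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The scoring functions of attentive graph neural networks (GNNs), including Kolmogorov-Arnold Attention (KAA), are usually compared through the rankings that one head can produce. It has been unclear whether such comparisons survive in deep multi-head networks. We show that they do for every task of detecting a related neighbor among $\Delta$ random ones, on sufficiently large bipartite graphs, when edges are read only through heads with bounded values and output noise $\sigma$.

Let $\mathrm{rec}$ be the best worst-case probability that one head ranks the related node in the top $1/\Delta$ fraction of candidates. Let $v$ be the ranking dimension of the scoring family, which we show is determined up to a constant factor by a query-wise Maximum Ranking Distance. A network of any depth and width needs $\Omega\big(1/(\mathrm{rec}\cdot(v+1/\sigma)\log\Delta)\big)$ heads in total. For small $\sigma$, one layer of $O(1/\mathrm{rec})$ heads suffices.

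In this model we obtain a strict hierarchy of scoring functions, in which dimension $v$ needs polynomially many heads to replace one head of dimension at most $v+2$. We also obtain a nearly quadratic parameter advantage of KAA over dense MLP-based and dot-product scoring. Without noise, at any finite precision, we show that some KAA head sending $O(\log N)$ bits per node can be replaced by these mechanisms only with $\Omega(N)$ bits per node.

## 1 Introduction

Attentive GNNs let each node weight its neighbors through a learned scoring function (Veličković et al., 2018), and much of their development has consisted of replacing that function. Brody et al. (2022) showed that a GAT head ranks neighbors in the same order for all central nodes, and proposed an MLP-based score. Fang et al. (2025) proposed KAA, which scores with a Kolmogorov-Arnold Network (KAN). To compare scoring functions quantitatively, they introduced Maximum Ranking Distance (MRD).

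These analyses concern one head in one layer. A network has many heads, adapts its queries to what earlier layers returned, and applies powerful maps between layers. Any of these might make up for a weak score, and sometimes they do: with enough precision, three GAT heads solve an equality lookup (Proposition 3).

Two questions therefore stand between a ranking measure and a statement about GNNs. Does the ranking power of one head control the power of the whole network? If so, which scoring functions give stronger networks?

We answer both for neighbor retrieval, in which a node must decide whether one of its $\Delta$ neighbors is related to it. The relation is arbitrary, and the other neighbors are random. Our lower bounds allow unlimited computation between layers. Except in Theorem 4, they assume noisy head outputs and bipartite graphs with many more queries than keys. Our contributions are as follows:

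- **A characterization.** The number of heads needed is the reciprocal of the *ranking recall* of one head, up to a factor $O((v+1/\sigma)\log\Delta)$. Depth, width and global computation together gain at most this factor over a single layer (Theorem 1).
- **A hierarchy.** The ranking dimension $v$ can be read off a query-wise MRD (Proposition 1). For every $v$, some KAA head of dimension at most $v+2$ is polynomially stronger than every scoring family of dimension $v$, at any depth (Theorem 2).
- **Two separations for KAA.** With polylogarithmic $d$ and $1/\sigma$, a KAA head with $3d$ coefficients cannot be replaced by $\Delta^{1-\varepsilon}$ dense MLP-based or dot-product heads with nearly $d^2$ weights each (Theorem 3). Without noise, a non-explicit KAA head sends exponentially fewer bits per node than any finite-precision network of such heads that replaces it (Theorem 4).

## 2 Related Work

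### 2.1 Attentive Graph Neural Networks

Besides the works above, Fountoulakis et al. (2023) study graph attention on block models. Grohe and Rosenbluth (2024) compare messages that depend on one or on both endpoints of an edge. Loukas (2020) bounds depth times width through communication complexity, but does not distinguish scoring functions.

For Transformers, Sanford et al. (2023) and Rajaraman et al. (2026) prove one-layer lower bounds. Multi-layer bounds are known for decoders (Chen et al., 2024) and for uniform attention (Altabaa et al., 2026). Closest to our work, Amsel et al. (2024) show that one layer needs many low-rank heads to find a nearest neighbor, and conjecture an obstruction for deep networks on long contexts. Their conjecture concerns full self-attention, and we do not settle it. We know of no earlier two-sided characterization that covers arbitrary scoring families at arbitrary depth.

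Our proofs use several known ideas. The lower bound in Theorem 1 is a hybrid argument in the style of Bennett et al. (1997), and Hahn (2020) also bounds the influence of one input on attention. Finite geometries with a spectral gap were used for sign rank by Alon et al. (2016). Hypercontractivity is a standard tool for near neighbor lower bounds (Panigrahy et al., 2010; Andoni et al., 2017). Theorem 4 applies the disjointness argument of Bar-Yossef et al. (2004).

### 2.2 Kolmogorov–Arnold Networks

A KAN layer sums learnable univariate splines (Liu et al., 2024). Fang et al. (2025) show that a zero-order layer with $d^2$ coefficients can rank the $d^2$ rows of one particular matrix arbitrarily. Hoang et al. (2026) observe that refining the grid adds capacity without adding work per input. Theorem 4 turns this locality into a lower bound against other attention mechanisms.

## 3 Preliminary

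Throughout, $\Delta\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences.

**Scoring Functions.** A scoring function $s(u,z)$ takes a state $u$ of the central node and a state $z$ of a neighbor. A *family* $\mathcal S$ is a nonempty set of scoring functions closed under multiplication by positive numbers. The standard forms are

$$s(u,z)=\psi(a(u)+b(z)),\quad \psi\text{ nondecreasing}\qquad\text{(GAT-based)},\tag{1}$$

$$s(u,z)=a^\top\mathrm{LeakyReLU}(Wu+W'z+b)\qquad\text{(MLP-based)},\tag{2}$$

$$s(u,z)=(Wu)^\top W'z\qquad\text{(Transformer-based)}.\tag{3}$$

In (2) and (3), let $p$ be the number of entries of $W$, counted as a dense matrix. Our KAA heads have the form $\mathrm{KAN}(z-u)$ with zero-order splines.

**Attentive Networks.** A *head* gives each node $x$ states $u_x,z_x$ and a value $\mathrm{val}_x\in\mathbb R^w$ of Euclidean norm at most 1. It may also hide any set of nodes. Its output at $x$ is

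$$o_x=\sum_{x'}\alpha_{xx'}\,\mathrm{val}_{x'}+\sigma g_x .\tag{4}$$

Here $x'$ ranges over the visible nodes among $x$ and its neighbors, and $\alpha_{xx'}$ is the softmax of $s(u_x,z_{x'})$. An empty sum is 0. The $g_x$ are independent standard Gaussian vectors, and $0<\sigma\le1$.

A *network of size $T$* runs $T$ heads in order, each with a fixed scoring function from $\mathcal S$ and a fixed width $w$. States, values, hidden sets and final predictions are arbitrary measurable functions of the features and earlier outputs of **all** nodes.

A GNN with $L$ layers and $H$ heads has size $LH$. The model includes arbitrary node-wise MLPs, identifiers, virtual nodes, and global attention that does not read the edges. It excludes structural encodings precomputed from the edges. A noiseless $n$-node network whose predictions survive all output perturbations of size $\delta$ per coordinate tolerates $\sigma=c\delta/\sqrt{\log(nTw)}$, losing at most $0.01$ in accuracy.

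**Retrieval Tasks.** A task consists of finite sets $\mathcal Q$ and $\mathcal K$, with $N=|\mathcal K|\ge100\Delta^2$, and a nonempty relation $R\subseteq\mathcal Q\times\mathcal K$. Every set $R(q)=\{k:(q,k)\in R\}$ has size at most $N/(100\Delta)$.

A distribution $\mu$ on $R$ defines a random bipartite graph. There is one key node for each element of $\mathcal K$, and there are $M$ independent query nodes. Query $i$ draws:

- its feature and its *partner*, $(q_i,k_i^1)\sim\mu$;
- $\Delta-1$ *distractors* and one *spare* key $k_i^0$, independently and uniformly from $\mathcal K$;
- a uniform label $y_i\in\{0,1\}$.

It is joined to the distractors and to $k_i^{y_i}$, with repeated edges merged. *Accuracy* is the expected fraction of labels predicted correctly. Choosing $R(q)$ to be the best keys under a target scoring function makes this the task of imitating that function's top choice.

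## 4 Methodology

### 4.1 From Rankings to Networks

We use two quantities, both defined by the rankings of a single head.

**Definition 1 (Ranking Recall).** Choose $s\in\mathcal S$, encoders $q\mapsto u(q)$ and $k\mapsto z(k)$, and a visible set $V\subseteq\mathcal K$. This choice *catches* $(q,k)$ if $k\in V$ and
$$\big|\{k'\in V: s(u(q),z(k'))\ge s(u(q),z(k))\}\big|\le N/\Delta .$$
Let $\mathrm{rec}_\mu$ be the largest $\mu$-probability of the caught pairs over all choices, and let $\mathrm{rec}=\min_\mu\mathrm{rec}_\mu$.

**Definition 2 (Ranking Dimension).** A *top set* of $s$ on states $z_1,\dots,z_n$ is a set $\{j:s(u,z_j)\ge\theta\}$ for some $u,\theta$. The ranking dimension $v$ of $\mathcal S$ is the largest $n$ such that, for some $s\in\mathcal S$ and some $z_1,\dots,z_n$, every subset is a top set.

Thus $v\ge1$ is a VC dimension, and we assume it is finite. To relate it to MRD, fix $s$ and $z_1,\dots,z_n$. Let $\tau_u$ be the vector of ranks induced by $u$, with ties broken by index, and put
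$$\mathrm{MRD}=\max_{\pi}\min_u\|\pi-\tau_u\|_2,$$
where $\pi$ ranges over permutations. This is the definition of Fang et al. (2025) with one change. The minimum is over central nodes rather than parameters, because all central nodes share the parameters.

**Proposition 1 (MRD and Ranking Dimension).** *Let $n^*$ be the largest $n$ for which some $s\in\mathcal S$ and some $n$ states have $\mathrm{MRD}\le\sqrt{(n^3-n)/12}$. Then $v\le n^*\le Cv$.*

The benchmark is the error of assigning every neighbor the median rank. The proof is in Appendix A.3.

As the key states and the visible set vary, a scoring function induces different systems of top sets on $\mathcal K$. Let $K$ bound their number for every $s\in\mathcal S$. Always $K\le2^{2^N}$, and $K\le(2^b+1)^N$ if neighbor states have $b$ bits. We call the graph *large* if
$$M\ge\Delta^2\,(N+|\mathcal Q|+\ln K).\tag{5}$$

**Theorem 1 (Recall Determines Size).** *Fix a retrieval task, a distribution $\mu$ on $R$, and a family $\mathcal S$ of ranking dimension at most $v$.*

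*(a) On a large graph, every network of size $T$ has accuracy at most*
$$\frac12+\frac{\Delta^2}{2N}+C\,T\cdot\mathrm{rec}_\mu\cdot\Big(v+\frac1\sigma\Big)\log\Delta .$$

*(b) If $\sigma\le c/\sqrt{\log N}$, one layer with $C/\mathrm{rec}$ heads of width $O(\log N)$ and a node-wise readout has accuracy at least $0.9$. If some $s\in\mathcal S$, with suitable encoders, scores $R(q)$ strictly above its complement for every $q$, then one head suffices.*

For $\sigma\le c/\sqrt{\log N}$ and large graphs, let $T^*$ be the least size with which accuracy $0.9$ is attainable for every $\mu$. Then
$$\frac{c}{\mathrm{rec}\cdot(v+1/\sigma)\log\Delta}\le T^*\le\frac{C}{\mathrm{rec}} .$$

The proof of (a) runs the network with the partner absent. Inserting the partner is noticed only if it would outrank most distractors in some head. The absent partner is independent of everything the network has seen, given the query feature. So adaptivity gives little help in aiming a head at it. Details are in Appendices A.1 and A.2.

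### 4.2 Comparison of Expressive Power

#### 4.2.1 Existing Scoring Functions

**Proposition 2 (Ranking Dimension of Standard Scores).** *Form (1) has $v=1$. Form (2) has $v\le C\sqrt p\log(p+1)$. Form (3) has $v\le\sqrt p+1$.*

A one-layer KAN applied to the concatenation $[u\Vert z]$ has form (1) for every grid size. The strength of one-layer KAA therefore depends on an alignment that mixes the two nodes, such as their difference.

The next result shows that Theorem 1 cannot do without noise, and that its dependence on $\sigma$ is optimal up to the logarithm.

**Proposition 3 (Role of Noise).** *Let $\mathcal Q=\mathcal K=[100\Delta^2]$, let $R$ be equality, let $\mu$ be uniform, and let $\mathcal S$ consist of the functions (1). Accuracy $0.9$ requires $c\sigma\Delta/\log\Delta$ heads on large graphs. For $\sigma\le1/12$, it is attained with $O(1+\sigma\Delta)$ heads. For $\sigma\le c\Delta^{-7}$, it is attained with three GAT heads of width one.*

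Both propositions are proved in Appendix A.3.

#### 4.2.2 Theoretical Comparison

Theorem 1 reduces comparisons of networks to estimates of recall. In the next two theorems, "solves" means accuracy $0.9$ at $\sigma\le c/\sqrt{\log N}$. "Needs" refers to accuracy $0.6$ on large graphs, at any depth and width.

**Theorem 2 (Strict Hierarchy).** *For every $d\ge2$ there is an explicit retrieval task with $N\le(200\Delta)^d$ and the following properties. It is solved by one head of two-layer KAA that has $O(d\Delta)$ coefficients and ranking dimension at most $d+1$ on its integer state space. Every family of ranking dimension at most $v<d$ needs*
$$T\ge\frac{c\,\Delta^{\min\{1,\,(d-v)/(v+2)\}}}{(v+1/\sigma)\log\Delta}.$$

Fix $v$ and let $1/\sigma=\Delta^{o(1)}$. Taking $d=v+1$ gives a gap of $\Delta^{1/(v+2)-o(1)}$ between dimensions $v$ and $v+2$. Taking $d=2v+2$ gives $\Delta^{1-o(1)}$. This is the largest possible gap, since every family has $\mathrm{rec}\ge1/(8\Delta)$ by Lemma 1. The proof is in Appendix A.4.

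**Theorem 3 (KAA Against Dense Scoring Functions).** *Let $0<\varepsilon\le1/2$ and $d\ge32\varepsilon^{-2}v\ln(100\Delta)$. There is an explicit retrieval task on $\{\pm1\}^d$ that is solved by one head of one-layer KAA with $3d$ coefficients, while every family of ranking dimension at most $v$ needs*
$$T\ge\frac{c\,\Delta^{1-\varepsilon}}{(v+1/\sigma)\log\Delta}.$$

By Proposition 2, this applies to forms (1)–(3) whenever $\sqrt p\log(p+1)\le c\varepsilon^2d/\log\Delta$, so $p$ may be nearly $d^2$. Fang et al. (2025) compare KAA and an MLP at equal parameter counts for one head. Here the advantage is nearly quadratic and persists at every depth. The dense count matters, since a sparse $W$ can imitate this KAA head. The proof is in Appendix A.5.

#### 4.2.3 Comparison Without Noise

We finally replace noise by finite precision. In each round of a *$B$-bit network*, every node is given a string, computed arbitrarily from all earlier information. It then receives a string computed by an *aggregation rule* from its own string and the multiset of its neighbors' strings. Over all rounds, the strings given to and received by a node have total length at most $B$.

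The rules, including string lengths and scoring parameters, are described by $B'$ bits in a code fixed in advance. Parameters used outside the rules are not counted. Finite-precision networks of forms (1)–(3) with a standard activation have $B'=O(B)$, because their matrices can be applied before aggregation.

**Theorem 4 (Any Finite Precision).** *For all $N\ge2$, $B$ and $B'$, there are a relation $R\subseteq[N]^2$ and a distribution on bipartite graphs with $N$ queries and $N$ keys, such that the following holds. Label query $i$ by whether it has a neighbor in $R(i)$.*

*(a) One KAA head with scalar features, $N^2$ coefficients and $O(\log N)$ bits per node computes all labels on every graph.*

*(b) Every $B$-bit network with $B'$-bit rules has accuracy at most $\frac12+4\sqrt{(B'+2NB+N)/N^2}$.*

Replacing this head thus takes $\Omega(N^2)$ bits of scoring parameters or $\Omega(N)$ bits per node. Either resource suffices: use the KAA head itself, or a dot product of dimension $N$. The relation is obtained by averaging and is not explicit. The proof is in Appendix A.6.

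## 5 Conclusion and Outlook

For noise-tolerant neighbor retrieval on large bipartite graphs, the rankings of one head determine the size of the whole network, up to the factor in Theorem 1. This gives ranking measures an operational meaning and shows where KAA is stronger than other mechanisms at every depth.

Our analysis uses independent distractors and keys of high degree. Dependent distractors, graphs with balanced degrees, and an explicit version of Theorem 4 remain open.

## References

- N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.
- A. Altabaa, T. Schnabel, K. Tomlinson. Putting transformer theories to the test. arXiv:2610.32104, 2026.
- N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
- A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.
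- M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. Discrete Appl. Math., 1993.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
- S. Brody, U. Alon, E. Yahav. How attentive are graph attention networks? ICLR, 2022.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- T. Fang, T. Gao, C. Wang, Y. Shang, W. Chow, L. Chen, Y. Yang. KAA: Kolmogorov-Arnold attention for enhancing attentive graph neural networks. ICLR, 2025.
- K. Fountoulakis, A. Levi, S. Yang, A. Baranwal, A. Jagannath. Graph attention retrospective. JMLR, 2023.
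- M. Grohe, E. Rosenbluth. Are targeted messages more effective? LICS, 2024.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. JCTA, 1995.
- D. Hoang, A. Gupta, P. Harris. Ultrafast on-chip online learning via spline locality in Kolmogorov-Arnold networks. arXiv:2602.02056, 2026.
- Z. Liu et al. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756, 2024.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
- R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
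- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- P. Veličković et al. Graph attention networks. ICLR, 2018.

## A Extra Materials for Section 4

Write $\nu(A)=|A|/N$ for the *density* of a set of keys. A scoring function, key states and a visible set $V$ define the *system*
$$\mathcal A=\big\{\{k\in V:s(u,z(k))\ge\theta\}: u,\theta\big\},$$
which has VC dimension at most $v$.

For a fixed $u$, the *top set of a visible key* consists of the visible keys scoring at least as high. The keys whose top sets have density at most $\delta$ themselves form a member of $\mathcal A$ of density at most $\delta$. Consequently
$$\mathrm{rec}_\mu=\max_{\mathcal A}\ \max_{A_q\in\mathcal A,\ \nu(A_q)\le1/\Delta}\ \Pr_{(q,k)\sim\mu}[k\in A_q].\tag{6}$$

### A.1 Details for the Lower Bound in Theorem 1

**Lemma 1.** *Let $x\ge1$, and let the sets $A_q$ belong to one system and have density at most $x/\Delta$. Then $\Pr_\mu[k\in A_q]\le8x\,\mathrm{rec}_\mu$. In particular, $\mathrm{rec}_\mu\ge1/(8\Delta)$.*

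*Proof.* Encode $q$ by a state that realizes $A_q$. Keep each visible key independently with probability $1/(4x)$, and hide the rest.

Fix $(q,k)$ with $k\in A_q$. The expected number of other kept keys in $A_q$ is at most $N/(4\Delta)$. By Markov's inequality, it is at most $N/(2\Delta)$ with probability at least $1/2$, independently of whether $k$ is kept. Since $1+N/(2\Delta)\le N/\Delta$, the pair is caught with probability at least $1/(8x)$. Averaging over $\mu$ proves the first claim. For the second, take $A_q=\mathcal K$ and $x=\Delta$. ∎

Put $m=32\ln\big(4\Delta(2\Delta)^v\big)=O(v\log\Delta)$. Call a query *typical* for $\mathcal A$ if every $A\in\mathcal A$ with $\nu(A)\ge m/\Delta$ contains at least $\Delta\nu(A)/4$ of its distractor draws.

**Lemma 2.** *Fix $s$ and assume (5). The expected maximum, over the systems of $s$, of the fraction of atypical queries is at most $2/\Delta$.*

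*Proof.* We use the relative deviation inequality (Anthony and Shawe-Taylor, 1993) with Sauer's lemma. For the empirical measure $\nu_n$ of $n$ independent draws,
$$\Pr\Big[\exists A\in\mathcal A:\ \nu(A)-\nu_n(A)>\epsilon\sqrt{\nu(A)}\Big]\le4(2n+1)^v e^{-n\epsilon^2/4}.$$
Take $n=\Delta-1\ge\Delta/2$ and $\epsilon=\frac12\sqrt{m/\Delta}$. Outside this event, every set of density at least $m/\Delta$ has $\nu_n(A)\ge\nu(A)/2$. So a query is atypical with probability at most $4(2\Delta)^ve^{-m/32}=1/\Delta$.

Queries are independent, and there are at most $K$ systems. Hoeffding's maximal inequality bounds the expected maximum by $1/\Delta+\sqrt{\ln K/(2M)}\le2/\Delta$. ∎

*Proof of Theorem 1(a).* The *view* consists of all features and all head outputs. Let $D_i$ be the total variation distance between its laws given $y_i=0$ and given $y_i=1$. The accuracy is at most $\frac12+\frac1{2M}\sum_iD_i$.

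Let $F_i$ be the event that the $\Delta+1$ keys drawn by query $i$ are distinct. It fails with probability at most $\Delta^2/N$.

**Step 1: coupling.** Fix $i$. Run the network twice, with $y_i=0$ and $y_i=1$, sharing all other draws and labels. As long as the two views agree, couple the outputs of the next head maximally. That head then uses the same states, values and hidden set in both runs.

With these states, and in the graph with $y_i=y$, define two weights:

- $a_i^y$ is the weight that query $i$ gives to $k_i^y$;
- $b_i^y$ is the weight that $k_i^y$ gives to query $i$.

Set all four weights to zero outside $F_i$.

On $F_i$, each graph is obtained from a common graph by adding one edge. Adding a neighbor that receives weight $\alpha$ moves the mean in (4) by at most $2\alpha$. So the vectors of all means in the two runs differ in norm by at most $2(a_i^0+b_i^0+a_i^1+b_i^1)$.

Gaussians of covariance $\sigma^2I$ whose means are at distance $\delta$ have total variation distance at most $\delta/(\sigma\sqrt{2\pi})$. On $F_i$, the runs therefore separate at this head with conditional probability at most
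$$\frac{a_i^0+b_i^0+b_i^1}{\sigma}+\min\{1,a_i^1/\sigma\}.$$

Before separation, each term has the same value in both runs. We may thus bound its expectation in whichever run is convenient:
$$D_i\le\frac{\Delta^2}N+\sum_{\text{heads}}\Big(\frac{\mathbb E[a_i^0+b_i^0\mid y_i=0]+\mathbb E[b_i^1\mid y_i=1]}{\sigma}+\mathbb E\big[\min\{1,a_i^1/\sigma\}\mid y_i=0\big]\Big).\tag{7}$$

From now on, fix one head and work in a single run with uniform labels.

**Step 2: edges that are present.** Given $y_i=0$, the spare key and the distractors are exchangeable. Hence $\mathbb E[a_i^0\mid y_i=0]\le1/\Delta$.

The weights at each key sum to at most 1, so $\sum_ib_i^{y_i}\le N$. The two $b$-terms in (7) therefore have average at most $2N/M\le2/\Delta^2$ over $i$.

**Step 3: the absent partner.** Let $\mathcal A$ be the random system used by the head. Let $\xi_i$ be $\Delta$ times the density of the top set of $k_i^1$ under the state of query $i$. Put $\xi_i=\infty$ if $k_i^1$ is hidden, in which case $a_i^1=0$.

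If $y_i=0$, the partner plays no part in the run. Given the graph, the labels and the view, it still has law $\mu(\cdot\mid q_i)$. For $x\ge1$, the conditional probability that $\xi_i\le x$ is therefore at most
$$f(q_i),\qquad\text{where } f(q)=\max\{\mu(A\mid q):A\in\mathcal A,\ \nu(A)\le x/\Delta\}.$$

Whatever $\mathcal A$ is, Lemma 1 gives $\mathbb E_{q\sim\mu}f(q)\le8x\,\mathrm{rec}_\mu$. Also $0\le f\le1$. The empirical law of the $q_i$ has expected total variation distance at most $\frac12\sqrt{|\mathcal Q|/M}\le1/\Delta$ from the true law. Hence
$$\frac1M\sum_i\Pr[y_i=0,\ \xi_i\le x]\le8x\,\mathrm{rec}_\mu+\frac1\Delta\le16x\,\mathrm{rec}_\mu.\tag{8}$$

Suppose that $F_i$ holds, query $i$ is typical for $\mathcal A$, and $m\le\xi_i<\infty$. Then at least $\xi_i/4$ distinct visible distractors score at least as high as the partner, so $a_i^1\le4/\xi_i$.

Split the queries into the atypical ones, those with $\xi_i<m$, and those with $2^jm\le\xi_i<2^{j+1}m$ for $0\le j\le\log_2\Delta$. Lemma 2 and (8) give
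$$\frac1M\sum_i\mathbb E\big[\mathbf 1_{y_i=0}\min\{1,a_i^1/\sigma\}\big]\le\frac2\Delta+16m\,\mathrm{rec}_\mu+\sum_j\frac{4}{2^jm\sigma}\cdot16\cdot2^{j+1}m\,\mathrm{rec}_\mu .$$
Conditioning on $y_i=0$ multiplies this bound by 2.

Since $1/\Delta\le8\,\mathrm{rec}_\mu$, each head contributes at most $C\,\mathrm{rec}_\mu(v+1/\sigma)\log\Delta$ to the average of (7). ∎

### A.2 Details for the Upper Bound in Theorem 1

*Proof of Theorem 1(b).* Only finitely many subsets of $R$ can be sets of caught pairs. By the minimax theorem, some distribution over the choices in Definition 1 catches every pair of $R$ with probability at least $\mathrm{rec}$.

Draw $\lceil5/\mathrm{rec}\rceil$ choices. Make 1400 heads from each, and in each head keep every visible key independently with probability $1/100$. Hide all query nodes.

Consider a query with label 1.

1. Except with probability $e^{-5}$, some choice catches it with its partner. Take the first such choice.
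2. In expectation, at most one distractor is visible and scores at least as high as the partner. Except with probability $0.01$, there are at most 99 such rivals.
3. Each head made from this choice keeps the partner and hides all rivals distinct from it with probability at least $0.01\cdot0.99^{99}>1/280$. Except with probability $e^{-5}$, one of the heads does so.

Scale the scores so that a strictly highest visible neighbor always receives weight at least $0.9$. As values, use unit vectors $e_k\in\mathbb R^{O(\log N)}$ with $|\langle e_k,e_{k'}\rangle|\le1/4$ for $k\ne k'$. Normalized random sign vectors have this property with positive probability. Predict 1 if some head output satisfies $\langle o,e_k\rangle>1/2$ for some $k\in R(q)$.

There are $O(\Delta)$ heads, by Lemma 1. For $\sigma\le c/\sqrt{\log N}$, noise changes all these inner products at a given query by less than $0.2$, except with probability $0.01$. In that case an isolated partner gives at least $0.9-0.025-0.2>1/2$. A query with no neighbor in $R(q)$ gives at most $0.45$.

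A query with label 0 has a neighbor in $R(q)$ with probability at most $0.01$. The expected accuracy thus exceeds $0.9$, and some fixed draw of the heads attains it.

If $s$ scores $R(q)$ strictly above its complement, use $s$ with all keys visible. With probability at least $0.99$ no distractor lies in $R(q)$, and then the partner is strictly highest. The same readout applies. ∎

### A.3 Details for Propositions 1–3

*Proof of Proposition 1.* Take $n=v$ states on which every subset is a top set. Given $\pi$, choose $u$ so that the top $\lceil n/2\rceil$ elements of $\pi$ form a top set. Then $\tau_u$ differs from $\pi$ only within the two halves.

Two rankings of $l$ items have squared distance at most $(l^3-l)/3$. The sum over the halves is $(n^3-4n)/12$ for even $n$ and $(n^3-n)/12$ for odd $n$. Hence $n^*\ge v$.

For the converse, let $U_1,\dots,U_n$ be independent and uniform on $[-\frac12,\frac12]$, and let $\pi$ be their ranks. Given $U_j$, the rank $\pi_j$ is $1+\mathrm{Bin}(n-1,U_j+\frac12)$. So $\pi_j-\frac{n+1}2=nU_j+\zeta_j$ with $\mathbb E\zeta_j^2\le n$. For every ranking $\tau$,
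$$\|\pi-\tau\|^2=\frac{n^3-n}6-2\sum_j\Big(\pi_j-\frac{n+1}2\Big)\tau_j .$$

The vector $\tau_u$ is the sum of the indicators of the $n$ sets $\{j:(\tau_u)_j\ge l\}$. Each has the form $A'\cup(A\cap I)$, with $A,A'$ top sets and $I$ an interval of indices. Such sets $E$ form a class of VC dimension $O(v)$.

The chaining bound for VC classes (Devroye and Lugosi, 2001, Chapter 3) gives $\mathbb E\max_E|\sum_{j\in E}U_j|\le C\sqrt{vn}$. Therefore
$$\mathbb E\max_u\sum_j\Big(\pi_j-\frac{n+1}2\Big)(\tau_u)_j\le Cn^2\sqrt{vn}.$$
If $\mathrm{MRD}^2\le(n^3-n)/12$, the maximum is at least $(n^3-n)/24$ for every $\pi$. This forces $n\le Cv$. ∎

*Proof of Proposition 2.* In form (1), top sets are nested, so $v=1$.

In forms (2) and (3), let $W$ have $r$ rows and rank $l$. Then $l\le\sqrt p$ and $lr\le p$. The central node enters only through $Wu$, which lies in a space of dimension $l$.

In form (3), the functions $z\mapsto s(u,z)-\theta$ lie in a vector space of dimension at most $l+1$. Hence $v\le l+1$.

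For form (2), recall that $n$ affine functions on $\mathbb R^l$ have at most $(2n+1)^l$ sign patterns. On $n$ keys there are thus at most $(2nr+1)^l$ activation patterns. On each pattern, the quantities $s(u,z_j)-\theta$ are affine in $(Wu,\theta)$. If all subsets are top sets, then $2^n\le(2nr+1)^{2l+1}$, which gives $n\le C\sqrt p\log(p+1)$. ∎

*Proof of Proposition 3.* The sets $A_q$ in (6) are nested, so their union has density at most $1/\Delta$. The partner is uniform, so $\mathrm{rec}_\mu\le1/\Delta$. Theorem 1(a) gives the lower bound.

For the second claim, split the keys into $T=\lceil2400\sigma\Delta\rceil$ classes of size at most $2N/T$. Each head shows one class and uses constant scores and one-hot values. By Markov's inequality, the partner receives weight at least $\gamma=1/(1+200\Delta/T)$ in its head with probability at least $0.99$. Since $\gamma\ge6\sigma$, it suffices to compare coordinate $q$ of that head with $\gamma/2$.

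For the third claim, let $\psi$ be LeakyReLU with slope $0.2$, and let $\epsilon=c/(\Delta N^2)$. For $t\in\{q-1,q,q+1\}$, use a head that scores key $k$ by $\psi(\epsilon(k-t))$ and the query itself by 0. Give queries value 1 and keys value 0. The noiseless output is $1/(1+S_t)$, where $S_t=\sum_k e^{\epsilon\psi(k-t)}\le2\Delta$ and $k$ runs over the neighbors. Taylor expansion gives
$$S_{q-1}-2S_q+S_{q+1}=0.8\,\epsilon\,\mathbf 1[q\text{ is a neighbor}]+O(\Delta\epsilon^2N^2).$$
Recovering $S_t$ from the output amplifies errors by $O(\Delta^2)$. So noise $\sigma\le c\epsilon/\Delta^2$, which is of order $\Delta^{-7}$, is harmless. ∎

### A.4 Details for Theorem 2

We use Haussler's (1995) packing theorem. In a class of VC dimension at most $v$, and for $\epsilon\le1$, a subfamily whose pairwise symmetric differences have measure greater than $\epsilon$ has size at most
$$e(v+1)(2e/\epsilon)^v\le(30/\epsilon)^v.\tag{9}$$
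A maximal such subfamily is an $\epsilon$-net.

*Proof of Theorem 2.* Choose a prime $P\in[100\Delta,200\Delta]$, and let $\mathcal Q=\mathcal K=\mathbb F_P^d$. Define
$$\Gamma=\Big\{x:x_d=\sum_{j<d}x_j^2\Big\},\qquad R=\{(q,k):k-q\in\Gamma\}.$$
Each $R(q)$ has density $1/P$. Let $\mu$ be uniform on $R$.

**The KAA head.** Represent coordinates by $0,\dots,P-1$. Put $\phi_j(x)=x^2\bmod P$ for $j<d$, put $\phi_d(x)=-x\bmod P$, and put $\Phi(t)=\mathbf 1[P\mid t]$. On the integers that occur, these are zero-order splines with at most $3dP$ coefficients in total.

The score $\Phi(\sum_j\phi_j(k_j-q_j))$ is the indicator of $R$, so one head suffices by Theorem 1(b).

Its nontrivial top sets are translates of $\Gamma$. The bijection $k\mapsto(k_1,\dots,k_{d-1},k_d-\sum_{j<d}k_j^2)$ maps these to affine hyperplanes. Among any $d+2$ points, one lies in the affine span of the others, and no hyperplane contains exactly those others. So the ranking dimension is at most $d+1$.

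**The recall.** Averaging over translations by $\Gamma$ is diagonal in the Fourier basis. By the evaluation of quadratic Gauss sums, every nontrivial eigenvalue has modulus $0$ or $\lambda=P^{-(d-1)/2}$. Therefore, for all sets $F$ and $A$,
$$\mu(F\times A)\le\nu(F)\nu(A)+\lambda\sqrt{\nu(F)\nu(A)} .$$

Take sets $A_q$ as in (6). Choose an $\epsilon$-net of them, consisting of $J\le(30/\epsilon)^v$ of these sets. Let $A_q'$ be a net element nearest to $A_q$. Since $\mu(\cdot\mid q)\le P\nu$, we have $\Pr[k\in A_q\setminus A'_q]\le P\epsilon$.

Group the queries by $A'_q$, sum the mixing inequality over the groups, and apply Cauchy–Schwarz. This gives
$$\mathrm{rec}_\mu\le P\epsilon+\frac1\Delta+\lambda\sqrt{J/\Delta}.$$

Set $\eta=(d-v)/(v+2)$ and $\epsilon=30P^{-1-\eta}$. Then $J\le P^{v(1+\eta)}=P^{d-2\eta}$, and $\lambda/\sqrt\Delta\le15P^{-d/2}$. Hence
$$\mathrm{rec}_\mu\le\frac1\Delta+45P^{-\eta}\le46\,\Delta^{-\min\{1,\eta\}} .$$
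Theorem 1(a) completes the proof. ∎

### A.5 Details for Theorem 3

*Proof.* Let $\mathcal Q=\mathcal K=\{\pm1\}^d$, let $\theta=\sqrt{2d\ln(100\Delta)}$, and let $R=\{(q,k):\langle q,k\rangle\ge\theta\}$. By Hoeffding's inequality, each $R(q)$ has density at most $1/(100\Delta)$. The assumption on $d$ gives $N\ge100\Delta^2$.

With $\phi(0)=1$ and $\phi(\pm2)=-1$, the KAA score $\sum_j\phi(k_j-q_j)$ equals $\langle q,k\rangle$. It has $3d$ coefficients, and Theorem 1(b) applies.

Put $\rho=2\theta/d$ and $\beta=\varepsilon/2$, so that $\rho\le\beta/\sqrt v$. Let $\mu_\rho$ be the law of two uniform sign vectors whose coordinate pairs are independent with correlation $\rho$. Hoeffding's inequality gives $\mu_\rho(R)\ge1/2$. Let $\mu$ be $\mu_\rho$ conditioned on $R$, so that $\mu\le2\mu_\rho$.

The two-function hypercontractivity theorem (O'Donnell, 2014, Chapter 10) states that, for $a,b\ge0$ with $\rho\le\sqrt{ab}\le1$,
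$$\mu_\rho(F\times A)\le\nu(F)^{1/(1+a)}\nu(A)^{1/(1+b)}.$$
Take $a=\beta/v$ and $b=\beta$. Suppose a map $q\mapsto E_q$ takes at most $J=(60/\epsilon)^v$ values, each of density at most $\epsilon$. Summing over its fibers and using concavity gives
$$\Pr_{\mu_\rho}[k\in E_q]\le J^{a}\epsilon^{1-b}=60^\beta\epsilon^{1-2\beta}.\tag{10}$$

Now take sets $A_q$ as in (6), and let $\epsilon_j=2^{-j}/\Delta$. The family $\{\emptyset\}$ is an $\epsilon_0$-net of these sets. For $j\ge1$, choose an $\epsilon_j$-net of size at most $(60/\epsilon_{j-1})^v$, using (9). For large $j$ the net contains every $A_q$.

Start from $A_q$ at such a level, and repeatedly pass from $A_q^{(j)}$ to a fixed nearest element $A_q^{(j-1)}$ of the previous net. The differences $A_q^{(j)}\setminus A_q^{(j-1)}$ cover $A_q$. The $j$-th difference has density at most $\epsilon_{j-1}$ and is determined by $A_q^{(j)}$. By (10) and $\beta\le1/4$,
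$$\mathrm{rec}_\mu\le2\cdot60^{\beta}\sum_{j\ge0}\epsilon_j^{1-2\beta}\le20\,\Delta^{-1+\varepsilon}.$$
Theorem 1(a) completes the proof. ∎

### A.6 Details for Theorem 4

*Proof of (a).* The construction works for every $R$. Give key $k$ the feature $k$ and query $i$ the feature $-Ni$. The $N^2$ differences $k+Ni$ are distinct and nonzero.

Let $\phi(k+Ni)=\ln(4N)$ if $(i,k)\in R$, and $-\ln(4N)$ otherwise. Let $\phi$ vanish outside these cells, so the self-loop has score 0. Give keys value 1 and queries value 0. The output of a query is at least $4/5$ if it has a related neighbor, and at most $1/5$ otherwise. ∎

*Proof of (b).* We draw $R$ and the edge matrix $E$ together. For each pair $(i,k)$, an independent fair coin selects one of the bits $R_{ik},E_{ik}$. The selected bit is uniform and the other is 0.

Each row also draws a uniform label $y_i$ and a uniform position $j_i$. If $y_i=1$, both bits at $(i,j_i)$ are reset to 1. Thus $y_i$ is the label in the theorem. For a given $R$, the graph distribution is the conditional law of $E$.

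For each $R$, choose a network of maximal accuracy. Alice, who holds $R$, and Bob, who holds $E$, can simulate it. Alice sends the rules. In each round she sends the strings of all nodes, and Bob returns the received strings. Finally Alice announces the predictions. The transcript $\Pi$ has at most $\ell=B'+2NB+N$ bits.

Write $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, so that $h$ is a metric. We use three facts from Bar-Yossef et al. (2004):

1. A uniform bit and a sample from $P$ or $Q$, chosen according to that bit, have mutual information at least $h^2(P,Q)$.
2. The transcript laws of a private-coin protocol on one-bit inputs satisfy $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})$.
3. Total variation distance is at most $\sqrt2\,h$.

Let $\Omega$ consist of all coins, labels and positions. Given $\Omega$, the pairs $(R_{ik},E_{ik})$ are independent. Hence
$$\sum_{i,k}I(\Pi;R_{ik},E_{ik}\mid\Omega)\le\ell .$$

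Fix $(i,k)$. Condition on the coins of all other pairs, and on the labels and positions of all other rows. With no reset in row $i$, the players can sample all other entries privately. This gives a private-coin protocol on $(R_{ik},E_{ik})$, with transcript laws $\Pi_{ab}$. Put
$$\delta_{ik}=h^2(\Pi_{00},\Pi_{10})+h^2(\Pi_{00},\Pi_{01}).$$
Since $y_i=0$ with probability $1/2$, fact 1 gives $I(\Pi;R_{ik},E_{ik}\mid\Omega)\ge\mathbb E\delta_{ik}/4$. The average of $\mathbb E\delta_{ik}$ over all pairs is therefore at most $4\ell/N^2$.

By facts 2 and 3 and the triangle inequality, each $\Pi_{ab}$ is within total variation distance $2\sqrt{\delta_{ik}}$ of $\Pi_{00}$. Given $j_i=k$, the transcript has law $\Pi_{11}$ if $y_i=1$, and is a mixture of the other three laws if $y_i=0$. These two laws are within distance $4\sqrt{\delta_{ik}}$. So the prediction for row $i$ is correct with conditional probability at most $\frac12+2\sqrt{\delta_{ik}}$.

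By Jensen's inequality, the best accuracy averaged over $R$ is at most $\frac12+4\sqrt\ell/N$. Some $R$ therefore satisfies this bound. ∎
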